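\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rTV}{\overline{\mathrm{TV}}}
\newcommand{\VN}{V_{\mathrm{Neu}}}
\newcommand{\VD}{V_{\mathrm{Dir}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Div}{div}

\begin{document}
\title[Stability under the TV of the Normal]{Stability of Neumann and Dirichlet Problems in 3D under Bounds on Topology and Total Variation of the Normal}
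\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The total variation of the normal was proposed by Bergmann et al.\ as a prior for PDE-constrained shape optimization in 3D. It is shown that a bound on this prior, together with a bound on the number of components and the genus, controls the state equation. For closed surfaces in a fixed compact set which obey such bounds, Hausdorff convergence implies Mosco convergence of the Neumann and Dirichlet spaces. No uniform local regularity is assumed. For a class of scalar elliptic equations with bounded data, the solutions belonging to two such surfaces at small Hausdorff distance $d$ differ by at most $C|\log d|^{-1/2}$ in the energy seminorm. This rate is optimal for both boundary conditions. Consequently, under the topological bound, the regularized problems have solutions among the limits of smooth shapes. The main tool is a geometric theorem: outside a set of volume $O(h^2)$, the geodesic balls of radius $h$ in the complement of the surface are almost convex.
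\end{abstract}

\maketitle

\section{Introduction}

Total variation regularization owes much of its success to a compactness theorem, which makes the regularized problems solvable and stable. Bergmann, Herrmann, Herzog, Schmidt and Vidal-N\'u\~nez \cite{BHHSV1} introduced an analogous regularizer for shapes $\Omega\subset\R^3$. If the boundary $\Gamma$ is smooth, with unit normal $n$ and principal curvatures $k_1,k_2$, their \emph{total variation of the normal} is
\begin{equation}\label{eq:TV}
\TV(\Gamma):=\int_\Gamma|D_\Gamma n|\,ds=\int_\Gamma(k_1^2+k_2^2)^{1/2}\,ds .
\end{equation}
It was designed for problems of the form
\begin{equation}\label{eq:problem}
\text{Minimize}\quad \ell(u(\Omega),\Omega)+\beta\,\TV(\Gamma),
\end{equation}
in which the state $u(\Omega)$ solves a partial differential equation (PDE). The application in \cite{BHHSV2} is impedance tomography with a Neumann condition on the unknown surface.

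The conjecture in \cite{BHHSV1} that spheres minimize \eqref{eq:TV} at fixed area now follows from the Minkowski inequality for $\int_\Gamma|k_1+k_2|\,ds$; see \cite{LiLi}. In this paper we address a more basic question, which \cite{BHHSV1,BHHSV2} do not treat: does the prior control the state, so that \eqref{eq:problem} is well posed? There are three obstacles.
\begin{enumerate}
\item A bound on \eqref{eq:TV} gives no uniform local regularity. Surfaces can collapse to cracks and curves, form cusps, and touch themselves.
\item Continuity under such degenerations is classical in the plane \cite{Sverak,ChambolleDoveri}, but the proofs are specific to two dimensions.
\item The functional \eqref{eq:TV} scales like a length, and so does capacity in $\R^3$. The perforations which create new terms in homogenization therefore have bounded cost.
\end{enumerate}

We show that a bound on the topology is the only additional hypothesis needed. Consider surfaces in a fixed compact set with bounded total variation of the normal, number of components and genus. For these surfaces and their limits, convergence in the Hausdorff distance $d_H$ implies Mosco convergence of the Neumann and Dirichlet spaces (Theorem~\ref{thm:Mosco}). For the scalar state equation \eqref{eq:state} below, with bounded data and either boundary condition, we prove the energy estimate
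\begin{equation}\label{eq:main}
\|u_\Gamma-u_{\Gamma'}\|_e^2\le\frac{C}{\log\bigl(2+1/d_H(\Gamma,\Gamma')\bigr)}
\end{equation}
(Theorem~\ref{thm:main}). This modulus is optimal. Continuity fails without the topological bound, and it fails if the integrand of \eqref{eq:TV} is raised to any power $p\in(0,1)$.

The Neumann case is the difficult one, since functions may jump across the surface and have no uniformly bounded extensions. We treat it by means of a geometric fact (Theorem~\ref{thm:convex}). Seen from all points outside a set of volume $O(h^2)$, the complement of $\Gamma$ is almost convex at scale $h$.

Section~\ref{sec:shapes} fixes the setting and reviews related work. Section~\ref{sec:analysis} contains the geometric theorem and a Lipschitz approximation derived from it. The stability results and their sharpness are proved in Section~\ref{sec:stability}, and they are applied to \eqref{eq:problem} in Section~\ref{sec:existence}.

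\section{Shapes with Bounded Total Variation of the Normal}\label{sec:shapes}

In this section we define the admissible shapes and the state equation, and we collect what \eqref{eq:TV} says about plane sections.

\subsection{Preliminaries}

A \emph{surface} is a nonempty, smooth, compact, embedded two-dimensional manifold $\Gamma\subset\R^3$ without boundary. It need not be connected. We set $b(\Gamma):=b_0(\Gamma)+b_1(\Gamma)$, the number of components plus twice the total genus.

Fix a bounded Lipschitz domain $D\subset\R^3$, a compact set $D_0\subset D$ with nonempty interior, and numbers $T>0$, $N\ge1$. Let
\[
\cS:=\{\Gamma\subset D_0:\ \TV(\Gamma)\le T,\ b(\Gamma)\le N\},
\]
and let $\cK=\cK(T,N)$ be the closure of $\cS$ with respect to $d_H$. It is compact by Blaschke's selection theorem. We write $B(x,h)$ for open balls, $|A|$ for volume, and $K^h:=\{x:\dist(x,K)<h\}$.

For $K\in\cK$, the Neumann space is $\VN(K):=H^1(D\setminus K)$. The Dirichlet space $\VD(K)$ is the closure in $H^1(D)$ of the functions vanishing near $K$. We write $V(K)$ for either of them. Since $|K|=0$ by Lemma~\ref{lem:tube} below, the map $u\mapsto(u,\nabla u)$ identifies $V(K)$ with a closed subspace of $\HH:=L^2(D)\times L^2(D;\R^3)$.

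Let $\sigma$ be a bounded, measurable, symmetric and uniformly positive definite matrix field. Let $\kappa,\alpha\ge0$ be constants, not both zero, and let $f$ be a Borel function on $\overline D$ with $|f|\le1$. The state equation is
\begin{equation}\label{eq:state}
-\Div(\sigma\nabla u)+\kappa u=\kappa f\ \text{ in }D\setminus K,\qquad
\sigma\nabla u\cdot n+\alpha u=\alpha f\ \text{ on }\partial D,
\end{equation}
with a homogeneous Neumann or Dirichlet condition on $K$. It contains the problems on both sides of a surface. The tomography model of \cite{BHHSV2} is the Neumann case with $\kappa=0$.

To make \eqref{eq:state} precise, put $\mu:=\kappa\,dx|_D+\alpha\,ds|_{\partial D}$ and
\[
\|u\|_e^2:=\int_D\sigma\nabla u\cdot\nabla u\,dx+\int u^2\,d\mu .
\]
The \emph{state} $u_K$ is a minimizer of $\int_D\sigma\nabla u\cdot\nabla u\,dx+\int(u-f)^2\,d\mu$ in $V(K)$ with $|u_K|\le1$. It exists by truncation and the direct method, and it is unique up to functions of seminorm zero. It satisfies $\|u_K\|_e\le C$ and
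\begin{equation}\label{eq:weak}
R_K(\phi):=\int_D\sigma\nabla u_K\cdot\nabla\phi\,dx+\int(u_K-f)\,\phi\,d\mu=0
\quad\text{for all }\phi\in V(K).
\end{equation}
Here and below, $c,C>0$ depend only on $D,D_0,T,N,\kappa,\alpha$ and the bounds for $\sigma$.

Finally, fix $\zeta\in C_c^\infty(D)$ with $\zeta=1$ near $D_0$. Let $K,K'\in\cK$, and let $\phi\in H^1(D\setminus(K\cup K'))$ vanish outside a set $A$. The $W^{1,1}$ trace inequality for $(1-\zeta)\phi$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lower}
\int|\phi|\,d\mu\le C\,|A|^{1/2}\,\|\phi\|_\HH .
\end{equation}

\subsection{Relation to Plane Sections}

Let $\Gamma$ be a surface and put $\tau(A):=\int_{\Gamma\cap A}|D_\Gamma n|\,ds$. For a unit vector $e$, let $\Gamma_t:=\Gamma\cap\{x\cdot e=t\}$ and $w_e:=|D_\Gamma n|/|n\times e|$. For almost every $t$ the section is transversal, so it consists of finitely many smooth closed curves. The coarea formula gives
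\begin{equation}\label{eq:slicing}
\int_\R\int_{\Gamma_t\cap A}w_e\,dl\,dt\le\tau(A)
\end{equation}
for Borel sets $A$, where $dl$ is arc length.

Along a transversal section, both $n$ and the unit tangent $\xi$ vary with speed at most $w_e$. For $\xi$ this follows from $|\dot\xi|\,|n\times e|=|\dot\xi\cdot n|=|\xi\cdot\dot n|$. A closed curve has total curvature at least $2\pi$, and hence
\begin{equation}\label{eq:Fenchel}
\int_\gamma w_e\,dl\ge2\pi\quad\text{for every component $\gamma$ of a transversal section.}
\end{equation}
We also note that for $\Gamma\subset D$ and $x_0\in D$, the tangential divergence theorem yields
\begin{equation}\label{eq:area}
2\area(\Gamma)=\int_\Gamma(k_1+k_2)\,(x-x_0)\cdot n\,ds\le\sqrt2\,\diam(D)\,\TV(\Gamma).
\end{equation}

\begin{lemma}\label{lem:projection}
Suppose that $x\in\Gamma$, that the component of $\Gamma$ through $x$ is not contained in $B(x,h)$, and that $\tau(B(x,3h))\le h/12$. Then the orthogonal projection of $\Gamma\cap B(x,3h)$ onto some plane has area at least $h^2/8$.
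\end{lemma}

\begin{proof}
Follow a path in $\Gamma$ from $x$ until it first leaves $B(x,h)$, say at $x+he$. Each plane $\{(y-x)\cdot e=t\}$ with $0<t<h$ meets $\Gamma\cap B(x,h)$. By \eqref{eq:slicing}, one of these sections is transversal and carries $\int w_e\,dl\le1/12$ within $B(x,3h)$. Follow it for length $h$ from a point $x_0\in B(x,h)$. This arc stays in $B(x,2h)$, and it cannot close up because of \eqref{eq:Fenchel}. Choose coordinates with origin $x_0$, with $e_1$ the initial tangent and $e_3=n(x_0)$. Along the arc we have $|\xi-e_1|\le1/12$ and $|n-e_3|\le1/12$.

The arc therefore meets every plane $\{y_1=s\}$ with $0<s<h/2$. For a set of such $s$ of measure at least $h/4$, the section is transversal and carries $\int w_{e_1}\,dl\le1/3$ within $B(x,3h)$. Follow it for length $h$ from the first arc, starting in the direction $n\times e_1$. The new arc stays in $B(x,3h)$ and does not close up. Its unit tangent starts within $1/6$ of $e_2$ and remains within $1/2$ of $e_2$. Thus $y_2$ increases by at least $h/2$. By Fubini's theorem, the projection along $e_3$ has area at least $h^2/8$.
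\end{proof}

\begin{lemma}\label{lem:tube}
Let $K\in\cK$ and $0<h\le1$. Then $|K^h|\le Ch$, and every bounded $u\in\VD(K)$ satisfies
\begin{equation}\label{eq:Hardy}
\int_{D\cap K^h}u^2\,dx\le Ch^2\bigl(\|\nabla u\|_{L^2}^2+\|u\|_{L^\infty}^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Only small $h$ need to be considered, so we assume $B(x,4h)\subset D$ for $x\in D_0$. Suppose first that $K=\Gamma\in\cS$ and that $u$ vanishes near $\Gamma$. Choose a maximal set of points $x\in\Gamma$ with mutual distances at least $h$. The balls $B_x:=B(x,4h)$ cover $\Gamma^h$ and have bounded overlap. At most $N+C/h$ of the points violate the hypotheses of Lemma~\ref{lem:projection}. By that lemma and \eqref{eq:area}, there are at most $C/h^2$ others. Hence $|\Gamma^h|\le Ch$.

The exceptional balls contribute at most $Ch^2\|u\|_{L^\infty}^2$ to \eqref{eq:Hardy}. In any other ball, let $Y$ be the union of the chords in the direction of projection which meet $\Gamma\cap B(x,3h)$. Then $|Y|\ge h^3/4$, and integration along the chords gives $\int_Yu^2\le64h^2\int_{B_x}|\nabla u|^2$. With the Poincar\'e inequality in $B_x$, this implies $\int_{B_x}u^2\le Ch^2\int_{B_x}|\nabla u|^2$. Summation proves \eqref{eq:Hardy}.

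For general $K$, and $u$ vanishing near $K$, choose $\Gamma\in\cS$ so close to $K$ that $K^h\subset\Gamma^{2h}$ and $u$ vanishes near $\Gamma$. A general bounded $u\in\VD(K)$ is reached by approximation and truncation.
\end{proof}

\subsection{Comparison with Prior Work}

In the plane, \v Sver\'ak \cite{Sverak} proved Hausdorff continuity of the Dirichlet problem when the number of holes is bounded. Chambolle and Doveri \cite{ChambolleDoveri} treated the Neumann problem under an additional length bound; see also \cite{BucurVarchon,DEP}. These results use the positive capacity of planar continua and, for Neumann conditions, conjugate functions. Neither tool is available in $\R^3$.

The published geometric criteria in 3D which we know impose a uniform local condition. Examples are the cone property \cite{Chenais}, capacity density for Dirichlet problems \cite{BucurZolesio}, Reifenberg flatness \cite{LemenantMilakis}, uniform domains \cite{HRT}, and boundaries built from uniformly Lipschitz pieces \cite{Giacomini,FornoniRondi}. Quantitative estimates under conditions of this kind appear in \cite{SavareSchimperna,LMS}. By contrast, $\cS$ is defined by one integral bound and one topological bound.

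Several of our tools have well-known ancestors. Simon \cite{Simon} decomposed surfaces with small $\tau(B(x,h))/h$ into graphs and small remainders. Lemma~\ref{lem:projection} resembles the alternative between curvature and area in \cite{Topping}, and choosing a grid by averaging goes back to \cite{FedererFleming}. Lipschitz truncation and the underlying pointwise inequalities are developed in \cite{AcerbiFusco,Hajlasz}. Their use for improving integrability is due to Lewis \cite{Lewis}. Theorem~\ref{thm:convex} is what makes these analytic methods available here.

\begin{remark}
The Chern--Lashof inequality \cite{ChernLashof} implies $2\pi\,b(\Gamma)\le\int_\Gamma|k_1k_2|\,ds$. A bound on the prior of Elsey and Esedo\=glu \cite{ElseyEsedoglu} thus supplies our topological hypothesis. For surfaces in $D_0$, a bound on $\int_\Gamma(k_1^2+k_2^2)\,ds$ supplies both hypotheses, by \eqref{eq:area} and the Cauchy--Schwarz inequality.
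\end{remark}

\section{Analysis of the Complement of a Surface}\label{sec:analysis}

For $x,y\in\R^3\setminus\Gamma$, let $\rho(x,y)\in[0,\infty]$ be the infimum of the lengths of paths from $x$ to $y$ which avoid $\Gamma$. In this section we study the geodesic balls
\[
U(x,h):=\{y:\rho(x,y)<h\}\subset B(x,h)
\]
and use them to transfer Sobolev functions from one shape to another.

\subsection{Almost Convexity of Geodesic Balls}

\begin{theorem}\label{thm:convex}
There is an absolute constant $C_0$ with the following property. For every surface $\Gamma$ and every $h>0$ there is a Borel set $E_h\supset\Gamma$ with
\[
|E_h|\le C_0\bigl(\TV(\Gamma)\,h^2+b(\Gamma)\,h^3\bigr)
\]
such that every $x\notin E_h$ lies in an open convex set $G\subset U(x,h)$ with
\begin{equation}\label{eq:convex}
|U(x,h)\setminus G|\le10^{-3}\,|G| .
\end{equation}
\end{theorem}

\begin{proof}
All constants in this proof are absolute. Consider the planes $\{x_i=a_i+2hk\}$ with $i=1,2,3$ and $k\in\mathbb Z$. Let $\Phi$ be the sum of the integrals $\int w_{e_i}\,dl$ over all their sections with $\Gamma$. By \eqref{eq:slicing}, the mean of $\Phi$ over $a\in[0,2h]^3$ is at most $3\,\TV(\Gamma)/(2h)$. Using Sard's theorem, we choose $a$ such that
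\[
\Phi\le2\,\TV(\Gamma)/h,
\]
the planes and their lines of intersection are transversal to $\Gamma$, and no triple intersection point lies on $\Gamma$.

Keeping in each direction either the even or the odd $k$, we obtain eight grids of closed cubes. The cubes have side $4h$ and diameter less than $7h$. Every ball $B(x,h)$ lies in a cube of one of the grids.

For a cube $Q$, we call the components $S$ of $\Gamma\cap Q$ its \emph{pieces}. Each piece is a compact two-dimensional manifold whose boundary $\partial S=S\cap\partial Q$ consists of disjoint, piecewise smooth closed curves. We call $Q$ \emph{regular} if each of its pieces has exactly one boundary curve. In the first three steps we fix one grid.

\textbf{First Step: few cubes are irregular.}
Let $\Lambda$ be the intersection of $\Gamma$ with the planes of the grid. By \eqref{eq:Fenchel}, it is a union of at most $\Phi/(2\pi)$ closed curves, which cross transversally. Let $W$ be a thin open regular neighborhood of $\Lambda$ in $\Gamma$. Then $W\setminus\Lambda$ has one component for each boundary curve of each piece, and the components of $\Gamma\setminus\Lambda$ are the interiors of the pieces. Consider the exact Mayer--Vietoris sequence
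\[
H_1(\Gamma)\to H_0(W\setminus\Lambda)\to H_0(W)\oplus H_0(\Gamma\setminus\Lambda).
\]
The second map has rank at most $b_0(\Lambda)$ plus the number of pieces with nonempty boundary. Therefore
\[
\sum_{S:\ \partial S\ne\emptyset}\bigl(b_0(\partial S)-1\bigr)\le b_1(\Gamma)+b_0(\Lambda).
\]
Pieces without boundary are components of $\Gamma$. Hence at most $b(\Gamma)+\Phi/(2\pi)$ cubes are irregular.

\textbf{Second Step: pieces lie in slabs of small total width.}
Let $S$ be a piece of a regular cube $Q$. For $x\in\partial S$ put $L_x(y):=(y-x)\cdot n(x)$. When $x$ moves along $\partial S$, the derivative of $L_x(y)$ is $(y-x)\cdot\dot n$. Fix $x_0\in\partial S$ and write $L:=L_{x_0}$. Since $\partial S$ is connected,
\begin{equation}\label{eq:planes}
|L_x(y)-L(y)|\le\omega:=7h\int_{\partial S}|D_\Gamma n|\,dl
\qquad\text{for }x\in\partial S,\ y\in Q .
\end{equation}
The choice $y=x$ gives $|L|\le\omega$ on $\partial S$.

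If $\omega<t<\max_SL$, the plane $\{L=t\}$ meets $S$ but not $\partial S$. For almost every such $t$, an entire closed curve of the section thus lies in $S$. From \eqref{eq:slicing} and \eqref{eq:Fenchel} we get $2\pi(\max_SL-\omega)\le\tau(S)$, and likewise for $-L$. Hence
\[
S\subset Z_S:=\{y\in Q:|L(y)|\le\delta_S\},\qquad\delta_S:=\omega+\frac{\tau(S)}{2\pi}.
\]
We have $|Z_S|\le Ch^2\delta_S$. Each face belongs to two cubes, so
\[
\sum_S\delta_S\le14h\Phi+\frac{\TV(\Gamma)}{2\pi}\le C\,\TV(\Gamma).
\]
Let $Z_Q$ be the union of the slabs $Z_S$ in $Q$ if $Q$ is regular, and let $Z_Q:=Q$ otherwise. Together with the first step, we obtain
\begin{equation}\label{eq:slabs}
\sum_Q|Z_Q|\le C\bigl(\TV(\Gamma)\,h^2+b(\Gamma)\,h^3\bigr).
\end{equation}

\textbf{Third Step: a piece separates the two sides of its slab.}
We claim that no path in $Q\setminus S$ joins the convex sets $Q_S^\pm:=\{y\in Q:\pm L(y)>\delta_S\}$. Suppose that both are nonempty. Then they contain opposite vertices $p^\pm$ of $Q$, at which $L$ is extremal. By \eqref{eq:planes},
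\begin{equation}\label{eq:signs}
(x-p^-)\cdot n(x)>0\quad\text{and}\quad(p^+-x)\cdot n(x)>0\qquad\text{for all }x\in\partial S .
\end{equation}
The broken lines $[p^-,q]\cup[q,p^+]$, with $q$ on one of the six edges not containing $p^\pm$, lie in $\partial Q$ and cover it. Choose one through $x_0$. By \eqref{eq:signs}, it crosses $S$ in the direction of $n$ wherever it meets $S$, including possibly at $q$. Its algebraic intersection number with $S$ is therefore positive. On the other hand, every loop in $Q$ has intersection number zero with $S$, because $Q$ is simply connected and $\partial S\subset\partial Q$. So $p^-$ and $p^+$ cannot be joined in $Q\setminus S$, which proves the claim.

Now let $P$ be a component of $Q\setminus\Gamma$ and let $x\in P\setminus Z_Q$. For each piece $S$, select the set $Q_S^\pm$ containing $x$. The intersection of these sets within $Q$ is convex and avoids $Z_Q\supset\Gamma\cap Q$, so it lies in $P\setminus Z_Q$. By the claim, it equals $P\setminus Z_Q$. Thus $P\setminus Z_Q$ is convex.

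\textbf{Fourth Step: the exceptional set.}
Let $E_h$ be the union, over the cubes of all eight grids, of $Z_Q$ and of those components $P$ of $Q\setminus\Gamma$ for which $|P\cap Z_Q|>10^{-6}|P|$. The bound on $|E_h|$ follows from \eqref{eq:slabs}.

Given $x\notin E_h$, choose a cube $Q\supset B(x,h)$. It is regular. Let $P$ be the component of $Q\setminus\Gamma$ containing $x$, and put $P_0:=P\setminus Z_Q$ and $G:=P_0\cap B(x,h)$. Then $G$ is open and convex, and
\[
x\in G\subset U(x,h)\subset P\cap B(x,h).
\]
Moreover, $G$ contains $x+\frac17(P_0-x)$. We conclude that
\[
|U(x,h)\setminus G|\le|P\cap Z_Q|\le2\cdot10^{-6}\,|P_0|\le2\cdot7^3\cdot10^{-6}\,|G|\le10^{-3}\,|G| .\qedhere
\]
\end{proof}

Contracting $G$ towards $x$, we obtain the doubling property
\begin{equation}\label{eq:doubling}
|U(x,\theta h)|\ge0.999\,\theta^3\,|U(x,h)|\qquad\text{for }x\notin E_h,\ 0<\theta\le1 .
\end{equation}

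\subsection{Lipschitz Approximation}

The next result changes a function on a small set, so that it becomes locally Lipschitz and jumps only across a prescribed nearby shape.

\begin{proposition}\label{prop:Lipschitz}
Let $\lambda\ge1$ and $K,K'\in\cK$ with $d_H(K,K')<10^{-5}\lambda^{-6}$. Suppose that $u\in\VN(K)$ satisfies $|u|\le1$ and $\|\nabla u\|_{L^2}\le1$. Then there is $v\in\VN(K')$ with
\[
|v|\le1,\qquad|\nabla v|\le240\,\lambda,\qquad|\{v\ne u\}|\le C\lambda^{-2}.
\]
\end{proposition}

\begin{proof}
We first assume $K'=\Gamma\in\cS$. Put $r:=\lambda^{-2}$ and $d:=10^{-5}r^3$, so that $K\subset\Gamma^d$. Extend $\zeta u$ by zero and $(1-\zeta)u$ by an extension operator for $H^1(D)$, and truncate the sum. This extends $u$ to $H^1(\R^3\setminus K)$, with $|u|\le1$ and $\|\nabla u\|_{L^2(\R^3)}\le C$.

\textbf{First Step: the good points.}
Let $h_k:=2^{-k}/\lambda$ and $E:=\Gamma^r\cup\bigcup_{k\ge-3}E_{h_k}$. Lemma~\ref{lem:tube} and Theorem~\ref{thm:convex} give $|E|\le C\lambda^{-2}$.

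Consider the balls $U(x,h_k)$ with $x\notin E$ and $k\ge0$ on which the mean of $|\nabla u|^2$ exceeds $\lambda^2$. By the Vitali covering lemma for the metric $\rho$, applied in each component of $\R^3\setminus\Gamma$, they are covered by the eightfold enlargements of a disjoint subfamily. By \eqref{eq:doubling}, the union $F$ of these enlargements satisfies
\[
|F|\le513\,\lambda^{-2}\|\nabla u\|^2_{L^2(\R^3)}\le C\lambda^{-2}.
\]
Let $X$ be the set of Lebesgue points of $u$ outside $E\cup F$.

\textbf{Second Step: convex sets which avoid $K$.}
Let $x\in X$ and $k\ge0$, and let $G\subset U(x,h_k)$ be given by Theorem~\ref{thm:convex}. If $h_k\le r/2$, put $G_k(x):=G$. Otherwise put
\[
G_k(x):=\{y\in G:\dist(y,\partial G)>d\}.
\]
In both cases $G_k(x)$ is open, convex and disjoint from $\Gamma^d\supset K$.

In the second case, $U(x,h_k)$ contains $B(x,r/2)$, so $|G|\ge r^3/2$. By convexity, the volume removed is at most $d\area(\partial G)\le4\pi d\le10^{-3}|G|$. In either case, therefore,
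\begin{equation}\label{eq:filling}
|U(x,h_k)\setminus G_k(x)|\le\tfrac1{500}\,|U(x,h_k)| .
\end{equation}
The $L^2$ Poincar\'e inequality holds in every bounded convex domain, with the diameter divided by $\pi$ as its constant \cite{PayneWeinberger,Bebendorf}. Since $x\notin F$, the mean value $\bar u_k(x)$ of $u$ over $G_k(x)$ satisfies
\begin{equation}\label{eq:Poincare}
\int_{G_k(x)}|u-\bar u_k(x)|^2\le\lambda^2h_k^2\,|U(x,h_k)| .
\end{equation}

\textbf{Third Step: comparison of mean values.}
Let $x,y\in X$ and $k\ge0$ with $\rho(x,y)\le h_{k+1}$. Then
\[
U(y,h_{k+1})\subset U(x,h_k)\subset U(y,h_{k-1}),
\]
and \eqref{eq:doubling} gives $|U(y,h_{k+1})|\ge|U(x,h_k)|/65$. By \eqref{eq:filling},
\[
|G_k(x)\cap G_{k+1}(y)|\ge\bigl(\tfrac1{65}-\tfrac2{500}\bigr)|U(x,h_k)|\ge\tfrac1{100}\,|U(x,h_k)| .
\]
Using \eqref{eq:Poincare} twice on this intersection, we find
\[
|\bar u_k(x)-\bar u_{k+1}(y)|\le10\,\lambda\,(h_k+h_{k+1})=15\,\lambda h_k .
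\]
For large $k$ we have $U(x,h_k)=B(x,h_k)$, so $\bar u_k(x)\to u(x)$. Taking $y=x$ and summing gives $|u(x)-\bar u_k(x)|\le30\lambda h_k$. Hence $|u(x)-u(y)|\le60\lambda h_k$ whenever $\rho(x,y)\le h_{k+1}$. For $x\ne y$ we choose the largest such $k$, or use $|u|\le1$ if $\rho(x,y)>h_1$. This proves
\[
|u(x)-u(y)|\le240\,\lambda\,\rho(x,y)\qquad\text{for all }x,y\in X .
\]
The function
\[
v(x):=\min\Bigl\{1,\ \inf_{y\in X}\bigl(u(y)+240\,\lambda\,\rho(x,y)\bigr)\Bigr\}
\]
therefore agrees with $u$ on $X$. Since $\rho$ is locally the Euclidean distance, $v$ has the required properties.

\textbf{Fourth Step: general $K'$.}
Choose $\Gamma_j\in\cS$ converging to $K'$, and construct $v_j$ as above for large $j$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly in $\R^3\setminus K'$. The limit $v$ inherits the two pointwise bounds. Fatou's lemma gives $|\{v\ne u\}|\le\liminf_j|\{v_j\ne u\}|$.
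\end{proof}

The modified part of $v$ has bounded energy, but this energy need not be small. This reflects the critical scaling of \eqref{eq:TV}. We gain smallness by averaging over many values of $\lambda$.

\begin{corollary}\label{cor:average}
Let $m\ge1$ be an integer and $K,K'\in\cK$ with $d_H(K,K')<10^{-5}\,2^{-12m}$. Let $u$ be as in Proposition~\ref{prop:Lipschitz}. Then there are $v\in\VN(K')$ and a set $A$ with $|A|\le C4^{-m}$ such that $|v|\le1$, $v=u$ outside $A$, and
\[
\|\nabla(v-u)\|_{L^2}\le\|\nabla u\|_{L^2(A)}+Cm^{-1/2}.
\]
\end{corollary}

\begin{proof}
For $m<k\le2m$, let $v_k$ be given by Proposition~\ref{prop:Lipschitz} with $\lambda=2^k$. The sets $A_k:=\bigcup_{j=k}^{2m}\{v_j\ne u\}$ decrease, and $|A_k|\le C4^{-k}$. Put $A_{2m+1}:=\emptyset$ and
\[
\Theta:=\frac1m\sum_{k=m+1}^{2m}2^k\chi_{A_k}.
\]
On $A_k\setminus A_{k+1}$ we have $\Theta\le2^{k+1}/m$. Consequently,
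\begin{equation}\label{eq:Theta}
\|\Theta\|_{L^2}^2\le C/m .
\end{equation}
Let $v$ be the arithmetic mean of the $v_k$ and let $A:=A_{m+1}$. Since $\nabla v_k=\nabla u$ almost everywhere outside $A_k$, we have $|\nabla(v-u)|\le|\nabla u|\chi_A+240\,\Theta$.
\end{proof}

\section{Stability of the State Equation}\label{sec:stability}

We now turn to the dependence of the spaces and the states on $K$.

\subsection{Convergence of the Function Spaces}

\begin{theorem}\label{thm:Mosco}
Let $K_j\to K$ in $\cK(T,N)$. Then $V(K_j)\to V(K)$ in the sense of Mosco, for both $V=\VN$ and $V=\VD$. That is:
\begin{enumerate}
\item if $u_j\in V(K_j)$ and a subsequence converges weakly in $\HH$, then its limit belongs to $V(K)$;
\item every $u\in V(K)$ is the strong limit in $\HH$ of functions $u_j\in V(K_j)$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to verify (2) on a dense subset of $V(K)$.

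\textbf{Neumann Case.}
Test functions in $C_c^\infty(D\setminus K)$ are supported in $D\setminus K_j$ for large $j$, which gives (1). For (2), we may assume by truncation and scaling that $|u|\le1$ and $\|\nabla u\|_{L^2}\le1$. We then apply Corollary~\ref{cor:average} with $K'=K_j$ and suitable $m_j\to\infty$.

\textbf{Dirichlet Case.}
Functions vanishing near $K$ belong to $\VD(K_j)$ for large $j$, which gives (2). For (1), Rellich's theorem and truncation allow us to assume that the $u_j$ are uniformly bounded and converge to $u$ in $L^2(D)$. Since $K^h\subset K_j^{2h}$ for large $j$, \eqref{eq:Hardy} yields $\int_{K^h}u^2=O(h^2)$. The functions $\min\{1,(\dist(\cdot,K)/h-1)^+\}\,u$ are thus bounded in $H^1(D)$. They vanish near $K$ and converge to $u$ in $L^2(D)$ as $h\to0$. Since $\VD(K)$ is weakly closed, it contains $u$.
\end{proof}

\subsection{The Modulus of Continuity}

For a rate in the Neumann case, we need to know that the energy of the state does not concentrate.

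\begin{proposition}\label{prop:equi}
For $K\in\cK$ and every set $M\subset D$ of positive measure, the Neumann state satisfies
\[
\int_M|\nabla u_K|^2\,dx\le\frac{C}{\log(2+1/|M|)} .
\]
\end{proposition}

\begin{proof}
Write $u=u_K$ and $g=|\nabla u|$, and fix $m\ge1$. We use the proof of Corollary~\ref{cor:average} with $K'=K$. After dividing $u$ by a constant and scaling back, it provides $v_k$, $A_k$ and $\Theta$, with $|v_k|\le C$ and $|\nabla v_k|\le C2^k$. In particular, $\|u-v_k\|_\HH\le C$. Testing \eqref{eq:weak} with $u-v_k$ and using \eqref{eq:lower}, we obtain
\[
\int_{A_k}g^2\le C\,2^k\int_{A_k}g+C\,2^{-k}.
\]
Let $\eta:=\frac1m\sum_{i=1}^m\chi_{A_{m+i}}$. Since the sets decrease, $\eta^2=m^{-2}\sum_{i=1}^m(2i-1)\chi_{A_{m+i}}$, and $\eta\ge i/m$ on $A_{m+i}$. Therefore
\[
\int\eta^2g^2\le\frac Cm\sum_{i=1}^m2^{m+i}\int_{A_{m+i}}\eta\,g+C\,2^{-m}=C\int\Theta\,\eta\,g+C\,2^{-m}.
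\]
Young's inequality and \eqref{eq:Theta} give $\int\eta^2g^2\le C/m$.

On $A_{2m}$ we have $\eta=1$, and outside it $g\le C4^m$ almost everywhere. If $|M|\le2^{-5m}$, it follows that $\int_Mg^2\le C/m+C16^m|M|\le C/m$. We choose the largest such $m$. If there is none, the claim follows from $\|u\|_e\le C$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $K,K'\in\cK(T,N)$ have Hausdorff distance $d>0$. For both the Neumann and the Dirichlet condition, the states of \eqref{eq:state} with $|f|\le1$ satisfy
\[
\|u_K-u_{K'}\|_e^2\le\frac{C}{\log(2+1/d)} .
\]
The constant depends only on $D,D_0,T,N,\kappa,\alpha$ and the bounds for $\sigma$.
\end{theorem}

\begin{proof}
We may assume that $d$ is small. Write $u=u_K$ and $u'=u_{K'}$. The functionals $R_K$ and $R_{K'}$ in \eqref{eq:weak} are defined on all of $H^1(D\setminus(K\cup K'))$. For any $v\in V(K')$ and $v'\in V(K)$, we have
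\begin{equation}\label{eq:identity}
\|u-u'\|_e^2=R_K(u-u')-R_{K'}(u-u')=R_{K'}(v-u)+R_K(v'-u').
\end{equation}
By symmetry, it suffices to find $v\in V(K')$ with $|R_{K'}(v-u)|\le C/|\log d|$.

\textbf{Neumann Case.}
Let $m$ be the largest integer with $d<10^{-5}\,2^{-12m}$, so that $m\ge c\,|\log d|$. Take $v$ and $A$ from Corollary~\ref{cor:average}, again after scaling $u$ by a constant. By Proposition~\ref{prop:equi}, both $\nabla u$ and $\nabla u'$ have norm at most $Cm^{-1/2}$ in $L^2(A)$. Hence $\|\nabla(v-u)\|_{L^2}\le Cm^{-1/2}$. Since $v-u$ vanishes outside $A$, \eqref{eq:lower} gives
\[
|R_{K'}(v-u)|\le C\,\|\nabla u'\|_{L^2(A)}\,\|\nabla(v-u)\|_{L^2}+C\,2^{-m}\le C/m .
\]

\textbf{Dirichlet Case.}
Let $\delta:=\dist(\cdot,K\cup K')$. Put $\eta:=1$ where $\delta\le d$, $\eta:=0$ where $\delta\ge\sqrt d$, and $\eta:=2\log(\sqrt d/\delta)/|\log d|$ in between. For $h\ge d$, the set $\{\delta<h\}$ lies in both $K^{2h}$ and $(K')^{2h}$. We apply \eqref{eq:Hardy} on each of the $O(|\log d|)$ dyadic layers between $d$ and $\sqrt d$ and find
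\[
\int(u^2+u'^2)\,|\nabla\eta|^2\,dx\le C/|\log d| .
\]
For small $d$, the function $\eta$ vanishes on $\partial D$, so $\int\eta^2\,d\mu\le C\sqrt d$ by Lemma~\ref{lem:tube}. Testing the two equations \eqref{eq:weak} with $\eta^2u$ and $\eta^2u'$ now gives
\[
\int\eta^2\bigl(|\nabla u|^2+|\nabla u'|^2\bigr)\,dx\le C/|\log d| .
\]
The function $v:=(1-\eta^2)u$ belongs to $\VD(K')$, and
\[
|R_{K'}(v-u)|\le C\int\eta\,|\nabla u'|\,\bigl(\eta\,|\nabla u|+|u|\,|\nabla\eta|\bigr)\,dx+C\sqrt d\le C/|\log d| .\qedhere
\]
\end{proof}

\subsection{Sharpness}

In this subsection, $D=B(0,3)$, $D_0=\overline{B(0,2)}$, $\sigma$ is the identity, $\kappa=1$ and $\alpha=0$. The unit sphere is denoted by $\Sph$. The second example below is the classical Neumann sieve \cite{Murat}.

\begin{proposition}\label{prop:sharp}
For suitable $f$ with $|f|\le1$, the following statements hold.
\begin{enumerate}
\item For either boundary condition, there are $K,K'\in\cK(80,3)$ at arbitrarily small distance $d>0$ with $\|u_K-u_{K'}\|_e^2\ge c/|\log d|$.
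\item There are connected surfaces $\Gamma_j\to\Sph$ with $\TV(\Gamma_j)\le80$ whose Neumann states do not converge to $u_\Sph$.
\item For $0<p<1$ there are topological spheres $\Gamma_j\to\Sph$ with $\int_{\Gamma_j}(1+|D_\Gamma n|^p)\,ds\to0$ whose states do not converge to $u_\Sph$, for either boundary condition. Convergence also fails for certain finite unions of round spheres $\Gamma_j\to\Sph$ with $\TV(\Gamma_j)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $F\subset\Sph$ be a compact region bounded by finitely many disjoint circles of total length $l$. Join its copies at radii $1\pm t$ by rounded rims. As $t\to0$, the resulting surfaces converge to $F$, and their total variation tends to $2\sqrt2\area(F)+\pi l$. This is less than $80$ when $l\le4\pi$.

For a relatively open set $O\subset\Sph$, let $I(O)$ be the mean of $|x-y|^{-1}$ over $O\times O$. The standard lower bound for capacity gives $\|\phi\|_{H^1(D)}^2\ge c/I(O)$ whenever $\phi$ has trace $1$ on $O$. For $f=\chi_{B(0,1)}$, the Neumann state $u_\Sph$ equals $f$. Thus $u_\Sph-u_{\Sph\setminus O}$ jumps by $1$ across $O$. Extending its inner and outer parts to $D$ and subtracting them, we obtain
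\begin{equation}\label{eq:capacity}
\|u_\Sph-u_{\Sph\setminus O}\|_e^2\ge c/I(O).
\end{equation}

(1) The band $O=\Sph\cap\{|x_3|<\varepsilon\}$ has $I(O)\le C|\log\varepsilon|$. In the Neumann case take $K=\Sph\setminus O$ and $K'=\Sph$, and use \eqref{eq:capacity}. In the Dirichlet case take $f=1$, $K=\overline O$, and the equator as $K'$. The equator has zero capacity, so $u_{K'}=1$, and $u_{K'}-u_K$ has trace $1$ on $O$. In both cases $\varepsilon\le d\le2\varepsilon$.

(2) Let $O_j$ consist of $j$ caps of radius $1/j$, with centers at mutual distances at least $cj^{-1/2}$. For large $j$ we have $I(O_j)\le C$ and $l\le2\pi$. Apply \eqref{eq:capacity}. Then replace $\Sph\setminus O_j$ by a nearby smooth surface as above, using Theorem~\ref{thm:main} for fixed $j$.

(3) Take a smooth embedded arc which is $1/j$-dense in $\Sph$, and surround it by a capped tube of radius $t$. For fixed $j$ and $t\to0$, the total variation stays bounded and $\int(1+|D_\Gamma n|^p)\,ds\to0$. By Theorem~\ref{thm:main}, the states converge to that of the arc. An arc has zero capacity, so this is the solution without any obstacle. For $f=\chi_{B(0,1)}$ that solution is continuous and positive, and it differs from $u_\Sph$ for both boundary conditions. A diagonal sequence proves the first assertion. For the second, replace the arc by a finite set.
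\end{proof}

\section{Existence of Optimal Shapes}\label{sec:existence}

We return to \eqref{eq:problem}. We keep $N$ fixed, but we no longer prescribe $T$.

A \emph{smooth shape} is a pair $(\Omega,\Gamma)$, where $\Gamma\subset D_0$ is a surface with $b(\Gamma)\le N$, and $\Omega$ is the bounded open set with boundary $\Gamma$ which lies on exactly one side of it. A \emph{generalized shape} $(\Omega,K)$ is a limit of smooth shapes with bounded $\TV(\Gamma_j)$, in the sense that
\begin{equation}\label{eq:convergence}
d_H(\Gamma_j,K)+\|\chi_{\Omega_j}-\chi_\Omega\|_{L^1(\R^3)}\to0 .
\end{equation}
The limit $\chi_\Omega$ is locally constant outside $K$. We can therefore take $\Omega$ to be open, with $\partial\Omega\subset K$. The rest of $K$ records collapsed parts such as cracks. Let $\rTV(\Omega,K)$ be the infimum of $\liminf_j\TV(\Gamma_j)$ over all sequences satisfying \eqref{eq:convergence}. On smooth shapes it agrees with \eqref{eq:TV}; see Appendix~\ref{sec:appendix}.

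\begin{theorem}\label{thm:existence}
Consider \eqref{eq:state} with either boundary condition. Suppose that $\beta>0$, and that $\ell(u,\Omega)\ge0$ is continuous with respect to $\|\cdot\|_e$ and $L^1$ convergence of $\chi_\Omega$.
\begin{enumerate}
\item The functional $\ell(u_K,\Omega)+\beta\,\rTV(\Omega,K)$ attains its minimum among generalized shapes. The minimum equals the infimum of \eqref{eq:problem} among smooth shapes.
\item Every minimizing sequence of smooth shapes has a subsequence which converges to a minimizer. Along it, the states converge in $\|\cdot\|_e$.
\item Let $z$ be the trace on $\partial D$ of the state of a generalized shape, and let $\|z_j-z\|_{L^2(\partial D)}\le\varepsilon_j$. Suppose that $\beta_j\to0$ and $\varepsilon_j^2/\beta_j\to0$. Then minimizers for $\ell=\|u-z_j\|^2_{L^2(\partial D)}$ and $\beta=\beta_j$ have a subsequence converging to a generalized shape which reproduces $z$. Its value of $\rTV$ is least among all generalized shapes that do so.
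\end{enumerate}
\end{theorem}

\begin{proof}
As a relaxation in a metric space, $\rTV$ is lower semicontinuous. Its sublevel sets are compact by Blaschke's theorem, \eqref{eq:area} and compactness in $BV$. If $\rTV(\Omega,K)\le T$, then $K\in\cK(T+1,N)$. By Theorem~\ref{thm:main}, the state and the loss are thus continuous on each sublevel set. The direct method yields a minimizer.

Every generalized shape is a limit of smooth shapes with $\TV(\Gamma_j)\to\rTV(\Omega,K)$, and the losses converge as well. So the two infima agree, which proves (1). A minimizing sequence has bounded total variation, and (2) follows from the same compactness and continuity.

For (3) we use the usual argument for Tikhonov regularization \cite{EHN}. Let $(\Omega_j,K_j)$ be the minimizers, and let $(\Omega^*,K^*)$ be any generalized shape reproducing $z$. Then
\[
\|u_{K_j}-z_j\|^2_{L^2(\partial D)}+\beta_j\,\rTV(\Omega_j,K_j)\le\varepsilon_j^2+\beta_j\,\rTV(\Omega^*,K^*).
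\]
Hence the traces tend to $z$, and $\limsup_j\rTV(\Omega_j,K_j)\le\rTV(\Omega^*,K^*)$. Compactness, Theorem~\ref{thm:main} and lower semicontinuity complete the proof.
\end{proof}

The proof is unchanged if the loss depends on finitely many states with different data $f$, as it does in \cite{BHHSV2}.

\section{Conclusions and Outlook}

For surfaces of bounded topology in a fixed compact set, the total variation of the normal controls the scalar Neumann and Dirichlet problems \eqref{eq:state}, with the optimal modulus \eqref{eq:main}. This gives a three-dimensional counterpart of the planar theory in \cite{Sverak,ChambolleDoveri}. Under the same restrictions, it provides existence and convergence results for the regularization method of \cite{BHHSV1}.

The minimizers obtained here are generalized shapes, and we have not addressed their regularity. The arguments also rely on truncation and on the Poincar\'e inequality in thin convex sets. An extension to linear elasticity would need substitutes for both.

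\appendix
\section{The Relaxed Prior on Smooth Shapes}\label{sec:appendix}

We show that $\rTV(\Omega,\Gamma)=\TV(\Gamma)$ for every smooth shape. The constant sequence gives one inequality. For the other, we use a weak formulation of curvature in the spirit of \cite{Hutchinson}. Constants may now depend on $\Gamma$.

Let $(\Omega_j,\Gamma_j)\to(\Omega,\Gamma)$ with bounded total variation, and let $n_j$ be the outer normals. Let $\delta$ be the signed distance to $\Gamma$, positive outside $\Omega$. Let $\nu$ be a smooth, compactly supported vector field equal to $\nabla\delta$ near $\Gamma$. For large $j$,
\[
\Div_{\Gamma_j}(\delta\nu)=|n_j\times\nu|^2+\delta\Div_{\Gamma_j}\nu .
\]
The tangential divergence theorem and \eqref{eq:area} give
\[
\int_{\Gamma_j}|n_j\times\nu|^2\,ds\le C\max_{\Gamma_j}|\delta|\to0 .
\]

Suppose that $\Psi(x,n)$ is smooth and odd in $n$. On $\Gamma_j$ we then have
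\[
|\Psi(x,n_j)-(n_j\cdot\nu)\,\Psi(x,\nu)|\le C_\Psi\,|n_j\times\nu| .
\]
The divergence theorem yields
\begin{equation}\label{eq:odd}
\int_{\Gamma_j}\Psi(x,n_j)\,ds=\int_{\Omega_j}\Div\bigl(\Psi(x,\nu)\,\nu\bigr)\,dx+o(1)\to\int_\Gamma\Psi(x,n)\,ds .
\end{equation}

On any surface, let $M$ be the tensor with entries $M_{pq}:=n\times\nabla_\Gamma(n_pn_q)\in\R^3$, where $n_p$ denotes the $p$-th coordinate of $n$. Its Euclidean norm is $\sqrt2\,|D_\Gamma n|$. By Stokes' theorem,
\[
\int_\Gamma\varphi\,M_{pq}\,ds=-\int_\Gamma(n\times\nabla\varphi)\,n_pn_q\,ds
\qquad\text{for }\varphi\in C_c^\infty(\R^3).
\]
The integrand on the right is odd in $n$. By \eqref{eq:odd}, the measures $M\,ds$ on $\Gamma_j$ therefore converge weakly-$*$ to the corresponding measure on $\Gamma$. Lower semicontinuity of the mass gives $\TV(\Gamma)\le\liminf_j\TV(\Gamma_j)$.

\begin{thebibliography}{99}

\bibitem{AcerbiFusco} E.~Acerbi, N.~Fusco, Semicontinuity problems in the calculus of variations, \emph{Arch. Ration. Mech. Anal.} 86 (1984).

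\bibitem{Bebendorf} M.~Bebendorf, A note on the Poincar\'e inequality for convex domains, \emph{Z. Anal. Anwend.} 22 (2003).

\bibitem{BHHSV1} R.~Bergmann, M.~Herrmann, R.~Herzog, S.~Schmidt, J.~Vidal-N\'u\~nez, Total variation of the normal vector field as shape prior, arXiv:1902.07240.

\bibitem{BHHSV2} R.~Bergmann, M.~Herrmann, R.~Herzog, S.~Schmidt, J.~Vidal-N\'u\~nez, Discrete total variation of the normal vector field as shape prior with applications in geometric inverse problems, arXiv:1908.07916.

\bibitem{BucurVarchon} D.~Bucur, N.~Varchon, Boundary variation for a Neumann problem, \emph{Ann. Scuola Norm. Sup. Pisa} 29 (2000).

\bibitem{BucurZolesio} D.~Bucur, J.-P.~Zol\'esio, $N$-dimensional shape optimization under capacitary constraint, \emph{J. Differential Equations} 123 (1995).

\bibitem{ChambolleDoveri} A.~Chambolle, F.~Doveri, Continuity of Neumann linear elliptic problems on varying two-dimensional bounded open sets, \emph{Comm. Partial Differential Equations} 22 (1997).

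\bibitem{Chenais} D.~Chenais, On the existence of a solution in a domain identification problem, \emph{J. Math. Anal. Appl.} 52 (1975).

\bibitem{ChernLashof} S.-S.~Chern, R.~K.~Lashof, On the total curvature of immersed manifolds II, \emph{Michigan Math. J.} 5 (1958).

\bibitem{DEP} G.~Dal Maso, F.~Ebobisse, M.~Ponsiglione, A stability result for nonlinear Neumann problems under boundary variations, arXiv:math/0206215.

\bibitem{ElseyEsedoglu} M.~Elsey, S.~Esedo\=glu, Analogue of the total variation denoising model in the context of geometry processing, \emph{Multiscale Model. Simul.} 7 (2009).

\bibitem{EHN} H.~W.~Engl, M.~Hanke, A.~Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, 1996.

\bibitem{FedererFleming} H.~Federer, W.~H.~Fleming, Normal and integral currents, \emph{Ann. of Math.} 72 (1960).

\bibitem{FornoniRondi} M.~Fornoni, L.~Rondi, Mosco convergence of Sobolev spaces and Sobolev inequalities for nonsmooth domains, arXiv:2203.04004.

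\bibitem{Giacomini} A.~Giacomini, A stability result for Neumann problems in dimension $N\ge3$, arXiv:math/0205075.

\bibitem{Hajlasz} P.~Haj{\l}asz, Sobolev spaces on an arbitrary metric space, \emph{Potential Anal.} 5 (1996).

\bibitem{HRT} M.~Hinz, A.~Rozanova-Pierrat, A.~Teplyaev, Boundary value problems on non-Lipschitz uniform domains: stability, compactness and the existence of optimal shapes, arXiv:2111.01280.

\bibitem{Hutchinson} J.~E.~Hutchinson, Second fundamental form for varifolds and the existence of surfaces minimising curvature, \emph{Indiana Univ. Math. J.} 35 (1986).

\bibitem{LemenantMilakis} A.~Lemenant, E.~Milakis, A stability result for nonlinear Neumann problems in Reifenberg flat domains in $\R^N$, \emph{Publ. Mat.} 55 (2011).

\bibitem{LMS} A.~Lemenant, E.~Milakis, L.~V.~Spinolo, Spectral stability estimates for the Dirichlet and Neumann Laplacian in rough domains, arXiv:1209.3581.

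\bibitem{Lewis} J.~L.~Lewis, On very weak solutions of certain elliptic systems, \emph{Comm. Partial Differential Equations} 18 (1993).

\bibitem{LiLi} J.~Li, X.~Li, Minkowski inequality for surfaces, arXiv:2612.06212.

\bibitem{Murat} F.~Murat, The Neumann sieve, in \emph{Nonlinear Variational Problems}, Pitman, 1985.

\bibitem{PayneWeinberger} L.~E.~Payne, H.~F.~Weinberger, An optimal Poincar\'e inequality for convex domains, \emph{Arch. Ration. Mech. Anal.} 5 (1960).

\bibitem{SavareSchimperna} G.~Savar\'e, G.~Schimperna, Domain perturbations and estimates for the solutions of second order elliptic equations, \emph{J. Math. Pures Appl.} 81 (2002).

\bibitem{Simon} L.~Simon, Existence of surfaces minimizing the Willmore functional, \emph{Comm. Anal. Geom.} 1 (1993).

\bibitem{Sverak} V.~\v Sver\'ak, On optimal shape design, \emph{J. Math. Pures Appl.} 72 (1993).

\bibitem{Topping} P.~Topping, Relating diameter and mean curvature for submanifolds of Euclidean space, \emph{Comment. Math. Helv.} 83 (2008).

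\end{thebibliography}
\end{document}
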